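# Fiscal stimulus for a greedy firm: means tests and interest on reserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government that lends to a company rarely gets to choose the company's dividends. In the fiscal stimulus model of Ernst, Imerman, Shepp and Zhou, a company that maximizes dividends and disregards its debt can make the loans worse than useless. We ask how one should lend to such a company. The cash flow is a Brownian motion with positive drift. The government commits to a bounded loan rate that may be any measurable function of the current cash reserve, and the company breaks ties in the government's favor.

We find the least expected cost of each attainable level of expected dividends and prove that it is strictly convex. The least-cost rules form an explicit one-parameter family, the same for every initial reserve. If the government values a unit of loans at $\beta\le 1$ units of dividends, a means test does as well as dictating the dividends. If $1<\beta<\beta_0$, where $\beta_0$ is explicit, no rule does. The essentially unique optimal rule then lends at the maximal rate when reserves are low and pays market interest on excess reserves, up to a cap. If $\beta\ge\beta_0$, it is optimal not to lend.

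*Keywords:* dividend problem, Radner–Shepp model, moral hazard, Stackelberg game, singular control.

*MSC 2020:* Primary 93E20, 91A65; Secondary 60J60, 91G50.

## 1. Introduction

This paper concerns the design of government loans to a company whose dividends the government cannot dictate. Ernst et al. (2022) added a rate-limited loan to the dividend problem of Radner and Shepp (1996), and maximized expected dividends net of loans. They also observed numerically that a "greedy" company, which maximizes dividends alone, can have a smaller net value than it would have had without loans. As a remedy they suggested restricting its payout barrier. The government, however, already holds an instrument, namely the loan itself.

Fix a profit rate $\mu>0$, a volatility $\sigma>0$, an interest rate $r>0$, a maximal loan rate $c>0$ and an initial reserve $x>0$. Put $\mu^*=\mu+c$ and $\nu=\sigma^2/2$. A *lending rule* is a Borel function $u:[0,\infty)\to[0,c]$. Under it, the cash reserve follows

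$$X(t)=x+\int_0^t\{\mu+u(X(s))\}\,ds+\sigma W(t)-Z(t)\tag{1}$$

until the bankruptcy time $\tau=\inf\{t\ge0:X(t)=0\}$. A *payout policy* is a weak solution of (1), with $W$ a Wiener process, such that:

- (A1) the cumulative dividend process $Z$ is adapted, càdlàg and nondecreasing, with $Z(0-)=0$;
- (A2) $Z(t)-Z(t-)\le X(t-)$ for all $t$, where $X(0-)=x$.

The expected discounted dividends and loans are

$$D=\mathsf E\int_{[0,\tau]}e^{-rt}\,dZ(t),\qquad C=\mathsf E\int_0^\tau e^{-rt}u(X(t))\,dt .$$

A policy is *greedy* if it maximizes $D$ for the given $u$ and $x$. A *program* is a lending rule together with a greedy policy. For $\beta>0$, the government's problem is

$$G_\beta(x)=\sup_{\text{programs}}\,(D-\beta C).\tag{2}$$

The case $\beta=1$ is the net value used by Ernst et al., and $\beta>1$ means that public funds are costly to raise. In (2) the company breaks ties in the government's favor. Proposition 3 shows that the supremum does not depend on this convention. We write $V_\beta(x)$ for the *full-control* value, the supremum over all rules and all payout policies, greedy or not.

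Which rule solves (2), and when is $G_\beta=V_\beta$? A natural candidate is a *means test* $u=c\mathbf 1_{[0,b]}$, which stops the loans when the reserve exceeds $b$. For $\beta\le1$ a means test attains $V_\beta$, so no restriction on dividends is needed. For $1<\beta<\beta_0$, with $\beta_0$ given in (15), every means test is strictly suboptimal. The optimal rule has the form

$$u(s)=c\,\mathbf 1_{[0,b]}(s)+r(s-k)^+\,\mathbf 1_{(b,a]}(s).$$

It pays interest, at exactly the rate $r$, on reserves in excess of a level $k$. When $k>b$, it supports the company when poor and when rich, and gives nothing in between. The interest payments leave the shareholders' value unchanged and *reduce* the government's total expected outlay.

Section 2 collects known results and reviews the literature. Section 3 finds the least-cost programs, and Section 4 selects among them to solve (2). Section 5 discusses tie-breaking and the size of the saving. The longer proofs are in Section 6.

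## 2. Preliminaries

### 2.1. Solutions under full control

For a function $u$, write
$$\mathcal L^uf=\nu f''+(\mu+u)f'-rf .$$

Let $\bar V$ and $\bar a>0$ be the value function and optimal barrier of the Radner–Shepp problem, in which $u\equiv0$ (Jeanblanc-Picqué and Shiryaev, 1995; Radner and Shepp, 1996). The function $\bar V$ is concave and $C^2$, with $\bar V(0)=0$ and $\bar V(\bar a)=\mu/r$. On $[0,\bar a)$ we have $\mathcal L^0\bar V=0$ and $\bar V'>1$. On $[\bar a,\infty)$ we have $\bar V'=1$.

Let $V^*$ and $a^*$ be the same objects for the profit rate $\mu^*$. On $[0,a^*]$, $V^*$ is a multiple of
$$\psi(s)=e^{\gamma_+s}-e^{\gamma_-s},$$
where $\gamma_+>0>\gamma_-$ solve $\nu\gamma^2+\mu^*\gamma=r$.

For $0<\beta\le1$, Ernst et al. (2022, Theorem 1, Lemma 1 and Section 6.3) solve the full-control problem, allowing history-dependent loans. Its value $V_\beta$ is $C^2$, and for a unique $\hat a_\beta>0$,

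$$V_\beta(0)=0,\qquad \mathcal L^cV_\beta=\beta c\ \text{ on }[0,\hat a_\beta],\qquad V_\beta'=1\ \text{ on }[\hat a_\beta,\infty).$$

Put $V_0=V^*$, $\hat a_0=a^*$ and $\hat a=\hat a_1$. Their explicit formulas show that $V_\beta'>1$ on $[0,\hat a_\beta)$, that $V_1(\hat a)=\mu/r$, and that $\hat a_\beta$ is continuous and strictly decreasing in $\beta\in[0,1]$.

The *barrier policy* at $a>0$ pays $(x-a)^+$ at time zero and then reflects $X$ at $a$. By Girsanov's theorem it exists, and is unique in law, for every lending rule.

To any rule and policy we attach two measures, which record where time is spent and where dividends are paid:

$$\Phi(B)=\mathsf E\int_0^\tau e^{-rt}\mathbf 1_B(X(t))\,dt,$$

$$\Lambda(B)=\mathsf E\Big[\int_0^\tau e^{-rt}\mathbf 1_B(X(t))\,dZ^c(t)+\sum_{0\le t\le\tau}e^{-rt}\int_{X(t)}^{X(t-)}\mathbf 1_B(s)\,ds\Big].$$

Here $Z^c$ is the continuous part of $Z$. The mass of $\Lambda$ is $D$, the mass of $\Phi$ is at most $1/r$, and $C=\int u\,d\Phi$. By the occupation times formula, $\Phi$ is absolutely continuous.

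Call $f$ a *test function* if $f(0)=0$ and $f'$ is bounded and Lipschitz. Itô's formula holds for such functions (Protter, 2005, Theorem IV.71) and gives

$$f(x)=\int f'\,d\Lambda-\int\mathcal L^uf\,d\Phi .\tag{3}$$

The passage to infinite time is justified by $X(t)+Z(t)\le x+\mu^*t+\sigma|W(t)|$ for $t\le\tau$. We shall also use the following fact.

**(B)** If $\Lambda([0,a))=\Phi((a,\infty))=0$, then the policy is the barrier policy at $a$, and $\Phi$ is equivalent to Lebesgue measure on $(0,a)$.

Indeed, right-continuity gives $X\le a$, and no dividend is paid below $a$. The equivalence follows from Girsanov's theorem.

For $0\le\beta\le1$, taking $f=V_\beta$ in (3) gives

$$V_\beta(x)-(D-\beta C)=\int(V_\beta'-1)\,d\Lambda+\int\big[r(s-\hat a_\beta)^++(c-u)(V_\beta'-\beta)\big]\,\Phi(ds).\tag{4}$$

The right side is nonnegative. By (B), it vanishes exactly when the policy is the barrier policy at $\hat a_\beta$ and $u=c$ a.e. on $[0,\hat a_\beta]$. In particular, our two uses of the symbol $V_\beta$ agree.

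### 2.2. Literature review

The closest work is Ernst et al. (2022), from which we take the model and the greedy company. They evaluate greedy behavior under a constant loan rate and do not optimize the loan against it. For $\beta\le1$, our answer to (2) follows quickly from their solution, once one checks that a means test makes their barrier greedy. Most of the work below concerns $\beta>1$.

Dividend problems with a given state-dependent drift go back to Shreve et al. (1984). In the literature on capital injections, one decision maker typically chooses both dividends and injections. See Løkka and Zervos (2008) and, for recent results, Renaud et al. (2023), Guérin et al. (2026) and Xu et al. (2026). Paulsen (2003) and Avanzi et al. (2026) impose solvency constraints on dividends, and Federico et al. (2025) study state-contingent dividend taxes and capital regulation. We know of no earlier solution of a problem in which a second party chooses the entire drift function faced by a dividend maximizer.

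Several ideas used here are old. That market interest removes the opportunity cost of holding reserves is the argument of Friedman (1960). Optimizing subject to an agent's incentive to take cash out is standard in dynamic contracting (DeMarzo and Sannikov, 2006), where contracts depend on the whole history. The measures $\Phi$ and $\Lambda$ come from the linear programming approach to singular control (Taksar, 1997). Our contribution is to identify the least-cost rules, to compare them with every measurable rule, and to prove that the resulting cost is convex.

## 3. Calculation of the least-cost programs

Let $\bar R=\bar V/\bar V'$ and $R^*=\psi/\psi'$. Both vanish at zero, and

$$\nu\bar R'=\nu+\bar R(\mu-r\bar R)^+,\qquad \nu (R^*)'=\nu+R^*(\mu^*-rR^*).\tag{5}$$

Moreover, $R^*<\mu^*/r$ on $[0,a^*)$. For $b\in[0,a^*]$, define $g$, $k$ and $\ell$ by

$$\bar R(b+g)=R^*(b),\qquad k=\bar a-g,\qquad \ell=b\vee k .$$

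By (5), $g$ is a $C^1$ function of $b$, with $g(0)=0$ and $g'>0$ on $(0,a^*)$. We have $k>b$ exactly when $b<b_1$, where $R^*(b_1)=\mu/r$. Set

$$D_b(s)=\begin{cases}\bar V(b+g)\,\psi(s)/\psi(b),&s<b,\\ \bar V(s+g),&s\ge b,\end{cases}\qquad \tilde u(s)=\begin{cases}c,&s\le b,\\ r(s-k)^+,&s>b.\end{cases}\tag{6}$$

Then $D_b$ is a test function, and $\mathcal L^{\tilde u}D_b=0$ a.e. On $[0,\ell)$ we have $D_b'>1$. On $[\ell,\infty)$ we have $D_b(s)=\mu/r+s-k$.

Define

$$R=\frac{D_b}{D_b'},\qquad m(s)=\frac r\nu\int_0^sR,\qquad N(s)=e^{-m(s)}\Big(\mu-r\int_0^se^{m}\Big),$$

so that

$$N'=-r-rRN/\nu,\qquad N(0)=\mu .\tag{7}$$

The function $N$ has exactly one zero. Let $a=a(b)$ be this zero if $b<\hat a$, and let $a=b$ if $b\ge\hat a$. Let $P_b$ consist of the rule

$$u_b(s)=c\,\mathbf 1_{[0,b]}(s)+r(s-k)^+\,\mathbf 1_{(b,a]}(s)\tag{8}$$

and the barrier policy at $a$. Let $C_b(x)$ be its cost. Neither the rule nor the barrier depends on $x$.

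We say that a program *coincides with* $P_b$ if it uses the barrier policy at $a$ and its rule equals $u_b$ a.e. on $[0,a]$.

**Theorem 1 (least cost).** *Let $x>0$. For any program, with dividends $D$ and cost $C$, there is a unique $b\in[0,a^*]$ such that $D=D_b(x)$. For this $b$,*
$$C\ge C_b(x),$$
*with equality if and only if the program coincides with $P_b$.*

*Proof.* See Section 6.1. ∎

The next proposition shows that each $P_b$ is a program and computes its cost.

**Proposition 1.** *Let $b\in[0,a^*]$.*

*(i) The function $u_b$ takes values in $[0,c]$, and the barrier policy at $a$ is greedy for it, with dividends $D_b(x)$. We have $a\ge\ell$, with strict inequality exactly when $0<b<\hat a$.*

*(ii) If $b\le\hat a$, then $N(a)=0$ and*
$$C_b(x)=\int_0^x(HD_b'-1),\qquad\text{where}\quad H(s)=1-\int_{s\wedge a}^a\frac{N}{\nu D_b'}.\tag{9}$$
*The function $H$ is positive, and is strictly increasing on $[0,a]$. Moreover, $C_b'\le0$ on $[b,\infty)$ and $C_b=a-k$ on $[a,\infty)$.*

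*Proof.* (i) The function $\mu-rV_1+rR^*(V_1'-1)$ solves (7) on $[0,\hat a]$ with $R^*$ in place of $R$, and it vanishes at $\hat a$. Since $R=R^*$ on $[0,b]$, we get $N(b)>0$ for $b<\hat a$ and $N(b)=0$ for $b=\hat a$.

Put $K=R+(N-\mu)/r$. From (7) and $\nu R'=\nu+R(\mu+\tilde u-rR)$,

$$\nu K'=R(\tilde u-rK),\qquad K(0)=0.\tag{10}$$

If $b=0$, then $K=0$ on $[0,\bar a]$, and $a=\bar a=\ell$. If $b>0$, then $K>0$ on $(0,\infty)$ and $rK(b)<c$.

Taking $b=\hat a$ gives $R^*(\hat a)>\mu/r$, that is, $b_1<\hat a$. Hence $a=b=\ell$ for $b\ge\hat a$. For $0<b<\hat a$ we have $a>b$. If also $k>b$, then $N(k)=rK(k)>0$. Thus $a>\ell$ in this range.

On $(b,a)$ we have $\tilde u\le rK$, since $\tilde u=0$ on $(b,\ell)$ and $rK-\tilde u=N$ on $(\ell,a)$. By (10), $K$ is nonincreasing on $(b,a)$, so $\tilde u\le rK(b)<c$ there.

Finally, $D_b'\ge1$ and $\mathcal L^{u_b}D_b=-\tilde u\mathbf 1_{(a,\infty)}\le0$. By (3), every policy has $D\le D_b(x)$, with equality for the barrier policy at $a$.

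(ii) Define a function $C_b$ by (9). Differentiating and using (7) shows that

$$rC_b=N-\mu+rD_bH\quad\text{on }[0,a].\tag{11}$$

Hence $C_b=D_b(a)-\mu/r=a-k$ on $[a,\infty)$, and

$$\mathcal L^{\tilde u}C_b+\tilde u=r(s-a)^+\quad\text{a.e.}\tag{12}$$

By (3), this function is the cost of $P_b$. In particular $C_b\ge0$, so $H(0)D_b'(0)=1+C_b'(0)\ge1$. Also $H'>0$ on $[0,a)$.

On $[\ell,\infty)$ we have $C_b'=H-1\le0$. On $(b,\ell)$, equation (12) shows that $e^{\mu s/\nu}C_b'$ is nondecreasing, so $C_b'\le0$ there too. ∎

From (6) we also obtain

$$\partial_bD_b(x)=g'(b)\,D_b(x)/R(x\vee b)>0,\qquad 0<b<a^*.\tag{13}$$

Thus $D_b(x)$ increases continuously from $\bar V(x)$ to $V^*(x)$.

## 4. Choice of the lending threshold

Theorem 1 reduces (2) to the choice of $b$. For $0<b<\hat a$, define the marginal cost of dividends by
$$\kappa(b,x)=\partial_bC_b(x)/\partial_bD_b(x).$$
A formula for all $x$ is given in (23). For $x\ge a$ it reads

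$$\kappa(b,x)=e^{m(b)-m(a)}\{1+R(b)N(b)/\nu\}.\tag{14}$$

Put

$$\beta_0=\bar V'(0)=e^{\mu\bar a/\sigma^2}>1 .\tag{15}$$

The second equality holds because $e^{\mu s/\nu}(\bar V'^2-\bar V\bar V'')$ is constant on $[0,\bar a]$.

**Theorem 2.** *Let $x>0$. As $b$ runs through $(0,\hat a)$, $\kappa(b,x)$ increases strictly and continuously from $1/\beta_0$ to $1$, and $a(b)$ decreases strictly from $\bar a$ to $\hat a$. The least cost $C_b(x)$ is a strictly increasing, strictly convex function of $D_b(x)$ over the whole range $b\in[0,a^*]$.*

*A program attains $G_\beta(x)$ if and only if it coincides with $P_b$, where $b$ is as follows.*

*(i) If $0<\beta\le1$, then $b=\hat a_\beta$, and the rule is a means test.*

*(ii) If $1<\beta<\beta_0$, then $b$ is the unique solution in $(0,\hat a)$ of $\beta\kappa(b,x)=1$. Interest is paid on the nonempty interval $(\ell,a]$.*

*(iii) If $\beta\ge\beta_0$, then $b=0$, and nothing is lent.*

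*Proof.* See Section 6.2. ∎

We can now say exactly when the company's greed costs the government anything.

**Proposition 2.** *For every $x>0$, we have $G_\beta(x)<V_\beta(x)$ if and only if $1<\beta<\beta_0$.*

*Proof.* For $\beta\le1$, the program $P_{\hat a_\beta}$ makes (4) vanish. For $\beta\ge\beta_0$, we have $\mathcal L^u\bar V-\beta u\le u(\bar V'-\beta)\le0$. Then (3) gives $V_\beta\le\bar V$, and $P_0$ attains this bound.

Now let $1<\beta<\beta_0$, and let $P_b$ be optimal. Choose $a'\in(\ell,a)$ with $\beta H>1$ on $(a',a)$. Impose the barrier policy at $a$, but use the rule $u_b\mathbf 1_{[0,a']}$. Applying (3) to $D_b-\beta C_b$ gives

$$D-\beta C-G_\beta(x)=\int_{(a',a)}\tilde u\,(\beta H-1)\,d\Phi>0 .\qquad∎$$

## 5. Discussion

### 5.1. Analysis of the optimal lending rule

By (6), shareholders with $x\ge b$ value $P_b$ exactly as they would value a cash grant of size $g$. Without the interest payments they would pay out at $\ell$, and would return often to the region where loans flow at rate $c$. Interest at rate $r$ compensates them exactly for holding more cash, and the government keeps the whole resulting saving. At the cap, the interest flow $r(a-k)$ equals $rC_b(a)$, the annuity value of the government's remaining liability.

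Consider the parameters $\mu=0.1$, $\mu^*=0.15$, $r=0.05$ and $\sigma=0.3$ used by Ernst et al. Here $\bar a\approx1.20$, $\hat a\approx1.10$ and $\beta_0\approx3.79$. For $x\ge\bar a$, the threshold $b=0.5$ is optimal at $\beta\approx1.37$. It gives $k\approx1.07$ and $a\approx1.14$. Expected dividends rise by $g\approx0.129$, at an expected cost of about $0.071$.

For $b=0$ and for $b\ge\hat a$, the greedy policy under $u_b$ is unique, by (3) and (B). For $0<b<\hat a$, the company is indifferent among all barriers in $[\ell,a]$. A small premium removes this indifference.

**Proposition 3.** *Let $0<b<\hat a$, and let $\varepsilon>0$ be small enough that $u=u_b+\varepsilon\mathbf 1_{(\ell,a]}\le c$. Then the barrier policy at $a$ is the only greedy policy for $u$. Its dividends and cost differ from $D_b(x)$ and $C_b(x)$ by at most $\varepsilon/r$.*

*Proof.* Let $f$ solve $\mathcal L^uf=-\varepsilon\mathbf 1_{(\ell,a)}$ on $(0,a)$, with $f(0)=0$ and $f'=0$ on $[a,\infty)$. This linear problem is solvable because, by (3), its homogeneous version has only the zero solution. Again by (3), $0<f<\varepsilon/r$ on $(0,\infty)$.

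It follows that $f'\exp\{\int_0^s(\mu+u)/\nu\}$ increases strictly on $(0,\ell)$ and decreases strictly on $(\ell,a)$. Since $f'(0)\ge0=f'(a)$, we get $f'>0$ on $(0,a)$.

Thus $v=D_b+f$ satisfies $v'>1$ and $\mathcal L^uv=0$ on $[0,a)$, while $v'=1$ and $\mathcal L^uv<0$ on $(a,\infty)$. Uniqueness follows from (3) and (B). The dividends are $D_b(x)+f(x)$. By (3) and (12), the cost is $C_b(x)+\varepsilon\int_{(\ell,a)}H\,d\Phi$. ∎

### 5.2. Analysis of means tests

The saving from paying interest has a closed form, and the ratio of the two costs can be arbitrarily large.

**Proposition 4.** *Let $0<b\le b_1$ and $x\ge\bar a$. Under the means test $c\mathbf 1_{[0,b]}$, the only greedy policy is the barrier policy at $k$. It yields the same dividends as $P_b$, at the larger cost*

$$C^{\rm mt}=\int_0^{C_b(x)}\exp\Big(\frac{2\mu t+rt^2}{\sigma^2}\Big)\,dt .\tag{16}$$

*If $b=b_1$ and $\sigma\downarrow0$ with $\mu,c,r$ fixed, then $C^{\rm mt}\to c\mu/(r\mu^*)$, whereas $C_b(x)\to0$.*

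*Proof.* The greedy policy and its dividends follow from (3), applied to $D_b$, and (B). On $[0,k]$ the cost function is $C_b-C_b'(k)D_b$, since this solves the cost equation and has zero derivative at $k$. By (11) and $N(a)=0$,

$$C^{\rm mt}=N(k)/r=\int_k^ae^{m(s)-m(k)}\,ds .$$

Since $R(s)=\mu/r+s-k$ for $s\ge k$, and $C_b(x)=a-k$, this is (16).

For $b=b_1$ we have $k=b$, and (10) gives $C^{\rm mt}=K(b)=(c/r)(1-e^{-m(b)})$. By (5),

$$m(b_1)=\int_0^{\mu/r}\frac{ry\,dy}{\nu+y(\mu^*-ry)}\longrightarrow\log\frac{\mu^*}{c}\qquad(\nu\downarrow0).$$

Finally, (16) implies $C_b(x)\le(\nu/\mu)\log(1+\mu C^{\rm mt}/\nu)\to0$. ∎

### 5.3. Extensions

Theorems 1 and 2 also settle the problem of maximizing $D-C$ over programs subject to a budget $C\le B$. If $0<B<C_{\hat a}(x)$, the solution is the $P_b$ with $C_b(x)=B$. So every positive budget too small for the unconstrained optimum leads to interest on reserves. By convexity, a public lottery over programs cannot do better.

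Our results assume commitment, known parameters, and rules that depend only on the current reserve. We do not treat history-dependent rules, which might narrow the gap in Proposition 2, and we do not compute $V_\beta$ for $1<\beta<\beta_0$.

## 6. Proofs

### 6.1. Proof for Theorem 1

For a general measurable rule, a greedy policy need not be of barrier type. We first describe the company's value function without assuming any such structure.

**Lemma 1.** *For every lending rule $u$ there is a test function $v$ such that $v'\ge1$, $\mathcal L^uv\le0$ a.e., and $\mathcal L^uv=0$ a.e. on $\{v'>1\}$. For every $x>0$, $v(x)$ is the supremum of $D$ over payout policies. Every greedy policy satisfies*

$$v'=1\quad\Lambda\text{-a.e.},\qquad \mathcal L^uv=0\quad\Phi\text{-a.e.}\tag{17}$$

*Proof.* Let $L=\mu^*/r$. For $z\in[L,2L]$, consider on $[0,L]$ the system

$$v(s)=z-\int_s^Lp,\qquad p(s)=1+\max_{s\le t\le L}\frac1\nu\int_s^t\{(\mu+u)p-rv\}.$$

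This is a backward Volterra system with a Lipschitz right side. Picard iteration gives a unique solution, which depends continuously on $z$, and $p=v'\ge1$ is Lipschitz.

The function $p(s)+\nu^{-1}\int_0^s\{(\mu+u)p-rv\}$ is nonincreasing, and is locally constant where $p>1$. This gives the assertions about $\mathcal L^uv$ on $[0,L]$.

For $z=L$ we have $v(0)\le0$. For $z=2L$ the solution has $p\equiv1$ and $v(0)=L$. Choose $z$ with $v(0)=0$, and extend $v$ with slope one. Beyond $L$ we have $\mathcal L^uv\le\mu^*-rv\le0$. By (3), $D\le v(x)$ for every policy.

For the reverse inequality, fix $\varepsilon>0$. Choose finitely many components $(x_i,y_i)$ of $\{s>0:v'(s)>1\}$, such that the integral of $v'-1$ outside them is less than $\varepsilon$. Note that $v'(y_i)=1$. Use the following policy.

- While the reserve lies in $(x_i,y_i]$, reflect it at $y_i$.
- When it reaches $x_i$, or if it starts in none of these intervals, pay it down to the largest $y_j$ not exceeding its current value. If there is no such $y_j$, pay it down to zero.

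Then $\mathcal L^uv=0$ $\Phi$-a.e., and each level is jumped over at most once. Hence (3) gives $D\ge v(x)-\varepsilon$.

A greedy policy therefore has $D=v(x)$, and (17) follows from (3). ∎

The bounds $u\le c$ and $u\ge0$ each give a monotonicity property of $v$.

**Lemma 2.** *We have $\bar V\le v\le V^*$. The function $v/\psi$ is nondecreasing on $(0,a^*]$, and $\bar V^{-1}(v(s))-s$ is nondecreasing on $[0,\infty)$.*

*Proof.* Since $\mathcal L^uV^*\le0$ and $(V^*)'\ge1$, identity (3) gives $v\le V^*$. In particular, $rv\le\mu^*$ on $[0,a^*]$.

On this interval $\mathcal L^cv\ge0$ a.e. Indeed, on $\{v'>1\}$ we have $\mathcal L^cv\ge\mathcal L^uv=0$. On $\{v'=1\}$ we have $v''=0$ a.e., so $\mathcal L^cv=\mu^*-rv$. Therefore $e^{\mu^*s/\nu}(v'\psi-v\psi')$ is nondecreasing. It starts at zero, so $v/\psi$ is nondecreasing.

Next put $h=\bar V^{-1}\circ v$, and define $s_0$ by $h(s_0)=\bar a$. On $[s_0,\infty)$ we have $h'=v'\ge1$. On $(0,s_0)$, subtract $(\mathcal L^0\bar V)(h)=0$ from $\mathcal L^0v\le0$ to get

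$$\nu\bar V'(h)\,h''\le-(h'-1)\{\nu\bar V''(h)(h'+1)+\mu\bar V'(h)\}.$$

Thus $h''\le\lambda(h'-1)$ a.e. for a bounded function $\lambda$. So $(h'-1)\exp(-\int_0^s\lambda)$ is nonincreasing on $[0,s_0]$, and it is nonnegative at $s_0$. Hence $h'\ge1$ everywhere. Since $h(0)=0$, this also gives $v\ge\bar V$. ∎

Now fix a program. By Lemmas 1 and 2 and (13), there is a unique $b$ with $D=v(x)=D_b(x)$.

If $b\ge\hat a$, write $b=\hat a_\beta$ with $\beta\in[0,1]$. Since $P_b$ makes (4) vanish, the left side of (4) for our program equals $\beta(C-C_b(x))$. For $\beta>0$, this proves the inequality and identifies the case of equality. For $\beta=0$, the left side is zero, so the program coincides with $P_b$.

From now on let $b<\hat a$. Put $Q=v-D_b$ and $\eta=H(b)\in(0,1)$.

**Step 1.** We claim that

$$Q'(s)\ge0\quad\text{and}\quad(s-x)Q(s)\ge0\qquad\text{for }s\ge\ell .\tag{18}$$

The first inequality holds because $D_b'=1$ on $[\ell,\infty)$. Since $Q(x)=0$, it implies the second when $x\ge\ell$.

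Suppose $x<\ell$. If $x<b$, the monotonicity of $v/\psi$ gives $Q(b)\ge0$. So in every case $Q(x\vee b)\ge0$, which means that $\bar V^{-1}(v(s))-s\ge g$ at $s=x\vee b$. By Lemma 2 this persists for larger $s$. Hence $Q\ge0$ on $[x\vee b,\infty)$, and (18) follows.

**Step 2.** We bound the cost with a test function built from both $P_b$ and the competing rule. For $n\ge1$, let

$$\theta(s)=\eta+(H(s)-\eta)\min\{1,n(s-\ell)^+\},\qquad \Gamma(s)=C_b(s)+\int_0^s\theta Q'.$$

The function $\theta$ is Lipschitz and nondecreasing. It equals $\eta$ on $[0,\ell]$ and $H$ on $[\ell+1/n,\infty)$. By (18),

$$J(s):=\int_x^sQ\theta'\ge0\qquad\text{for all }s\ge0 .$$

Integration by parts gives $\int_0^s\theta Q'=\theta(s)Q(s)-J(s)+J(0)$. In particular, $\Gamma(x)=C_b(x)+J(0)$.

Using (12), $1+C_b'=HD_b'$ and $\mathcal L^{\tilde u}D_b=0$, we find that a.e.

$$\mathcal L^uC_b+u=r(s-a)^++(u-\tilde u)D_b'H,$$

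$$\mathcal L^u\Big(\int_0^{\,\cdot}\theta Q'\Big)=\theta\{\mathcal L^uv-(u-\tilde u)D_b'\}+\nu\theta'Q'+rJ-rJ(0).$$

On $\{v'=1\}$ we have $Q'=1-D_b'$, which vanishes wherever $\theta\ne\eta$. Hence $\Gamma'=-\rho$ on this set, where

$$\rho=\eta(D_b'-1)-C_b'=(\eta-H)D_b'+1-\eta .$$

The second expression is positive on $[0,b)$. The first is positive on $[b,\ell)$, by Proposition 1. On $[\ell,\infty)$ we have $\rho=1-H$. Thus $\rho>0$ on $[0,a)$ and $\rho=0$ on $[a,\infty)$.

Apply (3) to $\Gamma$ and use (17). This gives

$$\begin{aligned}C-C_b(x)={}&J(0)\{1-r\Phi([0,\infty))\}+\int\rho\,d\Lambda+\int\big[r(s-a)^++\nu\theta'Q'+rJ\big]\,\Phi(ds)\\&+\int_{[0,\ell]}(u-\tilde u)(H-\eta)D_b'\,d\Phi+\int_{(\ell,\ell+1/n)}(u-\tilde u)(H-\theta)\,d\Phi .\end{aligned}\tag{19}$$

All terms in the first line are nonnegative. So is the integrand over $[0,\ell]$: the factors $u-\tilde u$ and $H-\eta$ are both nonpositive on $[0,b]$ and both nonnegative on $(b,\ell]$. The last integral tends to zero as $n\to\infty$. Hence $C\ge C_b(x)$.

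**Step 3.** Suppose $C=C_b(x)$. Then each nonnegative term in (19) tends to zero as $n\to\infty$. In particular, $\Lambda([0,a))=\Phi((a,\infty))=0$, so (B) applies. The integral over $[0,\ell]$ then gives $u=\tilde u$ a.e. on $[0,\ell]$.

On $(\ell+1/n,a)$ we have $\theta'=H'>0$. The term $\nu\theta'Q'$ therefore forces $Q$ to equal a constant $q$ on $(\ell,a)$. Now $J'=qH'$ on $(\ell+1/n,a)$, while $J\ge0$ and $\int J\,d\Phi\to0$. This forces $q=0$.

So $v=D_b$ on $(\ell,a)$, and (17) gives $u=\tilde u$ a.e. there. The program coincides with $P_b$. The converse is immediate. ∎

### 6.2. Proof for Theorem 2

In Steps 1–4 we take $0<b<\hat a$ and use $g$ as the parameter. A dot denotes differentiation in $g$ at a fixed reserve $s$, so $\dot b>0$. Derivatives in $s$ at $s=b$ are taken from the right.

On $\{s\ge b\}$, the functions $D_b$, $D_b'$ and $R$ are $C^1$ functions of $s+g$. By (7), (9) and (11), the quantities $N$, $a$, $H$, $C_b$ and $C_b'$ are then $C^1$ in $(s,g)$. Across $s=a$ this uses $N(a)=0$.

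**Step 1.** We compute the motion of the barrier. Put $\chi=1+RN/\nu$. Then

$$N'=-r\chi,\qquad \nu(e^m\chi)'=e^mR'N .\tag{20}$$

On $[0,b]$, $N$ is the restriction of a function that does not depend on $b$. Since $N'$ is continuous at $b$, we have $\dot N(b)=0$. Differentiating (7) in $g$ and using $\dot R=R'$ gives

$$(e^m\dot N)'=-re^mR'N/\nu=-r(e^m\chi)'.\tag{21}$$

Hence $\dot N<0$ on $(b,a]$. Since $N'(a)=-r$ and $\chi(a)=1$,

$$\dot a=\dot N(a)/r=A-1<0,\qquad\text{where } A=e^{m(b)-m(a)}\chi(b).$$

For $s\ge a$ we have $C_b(s)=a-\bar a+g$ and $\dot D_b(s)=1$. So $\kappa(b,s)=A$, which is (14).

**Step 2.** We show that $\dot A>0$. We have $m(a)-m(b)=(r/\nu)\int_{b+g}^{a+g}\bar R$. The total derivatives of $R(b)$ and $N(b)$ in $g$ are $(1+\dot b)R'(b)$ and $-r\dot b\chi(b)$. Therefore

$$\frac{\nu\dot A}{A}=rR(b)+(1+\dot b)\frac{R'(b)N(b)}{\chi(b)}-rR(a)A>A\{F(b)-F(a)\},$$

where
$$F=e^{m(a)-m}\,(rR\chi+R'N)/\chi^2 .$$

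The function $F$ is continuous on $[b,a]$. By (20), away from $s=\ell$,

$$F'=\frac{e^{m(a)-m}N}{\nu\chi^3}\,\big(\nu\chi R''-2R'^2N\big).$$

On $(\ell,a)$ we have $R''=0$. On $(b,\ell)$, equation (5) gives $\nu R''=(\mu-2rR)R'$ and

$$R'N-\chi(\mu-rR)=N-\mu+rR=rK\ge0,$$

so that $\nu\chi R''\le R'^2N$. Thus $F$ is nonincreasing, and $\dot A>0$.

**Step 3.** We write the marginal cost as an average. Abbreviate $\kappa(s)=\kappa(b,s)$. For $s\ge b$ we have $\kappa=\dot C_b/D_b'$. Differentiating $C_b'=HD_b'-1$ and (11) in $g$ gives

$$\kappa'=\dot H+(H-\kappa)\frac{D_b''}{D_b'}\ \text{ on }[b,\infty),\qquad \kappa=H+R\dot H+\frac{\dot N}{rD_b'}\ \text{ on }[b,a].\tag{22}$$

Define $w=\kappa-R\kappa'/R'$ on $[b,\infty)$. This function is continuous and equals $A$ on $[a,\infty)$. Since $RD_b''/D_b'=1-R'$, equations (22) and (21) give, on $[b,a]$,

$$w=H+\frac{\dot N}{rD_b'R'}\le H,\qquad w'=(H-w)\,\big\{\log(e^mD_b'R')\big\}'\quad\text{a.e.}$$

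On $(b,\ell)$ the logarithmic derivative is
$$\nu^{-1}\{rR+(rR-\mu)+(\mu-2rR)\}=0.$$
On $(\ell,a)$ it is $m'$. Hence $w=\eta=H(b)$ on $[b,\ell]$, and $w'=m'(H-w)\ge0$ on $(\ell,a)$. We extend $w$ by $\eta$ to $[0,b]$.

On $[0,b]$, a change of $g$ alters $D_b$ and $C_b$ by multiples of $\psi$. Both functions are $C^1$ in $s$ across $b$. It follows that $\kappa(s)=\kappa(b)$ for $0<s\le b$.

Integrating $(\kappa/R)'=-wR'/R^2$ from $x\vee b$ to infinity now yields

$$\kappa(b,x)=R(x\vee b)\int_{x\vee b}^\infty\frac{wR'}{R^2}=\mathsf E\,w(S).\tag{23}$$

Here $S$ is a random variable with $\mathsf P(S>s)=R(x\vee b)/R(s)$ for $s\ge x\vee b$. The dependence on $b$ is continuous.

Since $w$ is nondecreasing, we have $\eta\le w\le\kappa\le A$ and $\kappa'\ge0$. By (22), $\dot H=\kappa'\ge0$ on $[\ell,\infty)$, and $R(b)\dot H(b)=\kappa(b)-\eta\ge0$. Consequently
$$\frac{d\eta}{dg}=\dot H(b)+H'(b)\dot b>0.$$

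**Step 4.** We compare two parameters $g_-<g_+$, using the subscripts $\mp$ for the associated objects. First we show that

$$w_-\le w_+\ \text{ on }[0,\infty),\quad\text{strictly on }[a_+,\infty).\tag{24}$$

Let $T=\ell_-\vee\ell_+$. Since $b$ increases and $k$ decreases in $g$, we have $\ell\le T$ for all intermediate parameters. Hence $H_-\le H_+$ and $m_-'\le m_+'$ on $[T,\infty)$.

On $[0,T]$ there are two cases. If $T=\ell_-$, then $w_-=\eta_-\le\eta_+\le w_+$. Otherwise $T=b_+$, and
$$w_-\le H_-(T)\le H_+(T)=\eta_+=w_+.$$

On $(T,a_+)$, if this interval is nonempty, we have $s<a_+<a_-$ and

$$(w_+-w_-)'=m_+'(H_+-w_+)-m_-'(H_--w_-)\ge-m_-'(w_+-w_-).$$

So the inequality $w_-\le w_+$ persists. On $[a_+,\infty)$, Step 2 gives $w_+=A_+>A_-\ge w_-$. This proves (24).

Next we show that $\mathsf P(S_+>s)\ge\mathsf P(S_->s)$ for $s\ge\ell_-$. This is trivial if $s\le x\vee b_+$. Otherwise put $\delta=g_+-g_-$. Since $\bar R'\ge1$, with equality beyond $\bar a$,

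$$R_+(s)=R_-(s)+\delta,\qquad R_+(x\vee b_+)\ge R_-(x\vee b_-)+\delta .$$

Adding $\delta$ to the numerator and denominator of a fraction at most one does not decrease it, so the claim follows.

The function $w_-$ is constant on $[0,\ell_-]$ and nondecreasing. Therefore (23) and (24) give

$$\kappa(b_-,x)=\mathsf E\,w_-(S_-)\le\mathsf E\,w_-(S_+)<\mathsf E\,w_+(S_+)=\kappa(b_+,x).$$

**Step 5.** It remains to find the limits of $\kappa$ and to conclude. The quantities $a$, $\eta$ and $A$ extend continuously to $b\in[0,\hat a]$, and $\eta\le\kappa\le A<1$ on $(0,\hat a)$. As $b\uparrow\hat a$, we have $a\to\hat a$ and $\eta\to1$, so $\kappa\to1$.

At $b=0$ we have $a=\bar a$ and $C_0=0$, so $\eta=1/\bar V'(0)=1/\beta_0$. Also $m'=\mu/\nu+\bar V''/\bar V'$ on $[0,\bar a]$, which gives

$$A=e^{-m(\bar a)}=\bar V'(0)e^{-\mu\bar a/\nu}=1/\beta_0 .$$

Hence $\kappa\to1/\beta_0$ as $b\downarrow0$.

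Now consider $b\mapsto D_b(x)-\beta C_b(x)$ on $[0,a^*]$. For $0<\beta\le1$, its unique maximizer is $\hat a_\beta$, by (4). The case $\beta=1$ shows that

$$C_b(x)-C_{\hat a}(x)>D_b(x)-D_{\hat a}(x)>0\qquad\text{for }b>\hat a .$$

So for $\beta>1$ no maximizer exceeds $\hat a$. On $(0,\hat a)$ the derivative in $b$ has the sign of $1-\beta\kappa(b,x)$. This identifies the unique maximizer in cases (ii) and (iii), and Theorem 1 then gives the characterization of optimal programs.

Finally, every $b\in[0,a^*)$ is the unique maximizer for some $\beta>0$. At each such point, the curve $\{(D_b(x),C_b(x))\}$ has a supporting line of positive slope that meets it nowhere else. The curve is therefore strictly increasing and strictly convex. ∎
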